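\documentclass[11pt,onecolumn]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\W{\mathcal{W}}
\def\En{\mathcal{E}}
\def\MSE{\mathrm{MSE}}
\def\erfc{\mathrm{erfc}}
\def\eps{\varepsilon}

\begin{document}

\title{Exact binary input reconstruction for linear systems\\ with a known varying gain: a P\'olya-type criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a stable linear system is observed in Gaussian noise, every decoder misses a positive fraction of its input bits. We determine which finite-dimensional single-input single-output systems escape this error floor, if the input gain is known and varies in an arbitrarily short positive interval. Let $D$ be the sum of the squared multiplicities of the poles on the unit circle, with $D=\infty$ if a pole lies outside it. We assume a nonresonance condition, which holds for almost every sampling period. For almost every gain sequence, the whole input can be recovered at some positive noise level if and only if $D\geq 3$. For sampled systems this is the condition under which the response to white noise is transient. For $3\leq D<\infty$ and small noise, the mean error probability at delay $T$ has exact order $T^{-D/2}$. If the gains may be designed, the floor can be removed if and only if $D\geq 2$. The harmonic oscillator is thus critical: constant gains and almost all gains leave a floor, but some gains do not.
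\end{abstract}

\section{Introduction}
This paper concerns the system
\begin{equation}\label{sys}
\left\{\begin{array}{l}
x_k=Ax_{k-1}+b\,w_ku_k,\qquad x_0=0,\quad k=1,2,\dots\\
y_k=cx_k+n_k
\end{array}\right.
\end{equation}
with state $x_k\in\R^p$, unknown bits $u_k\in\{0,1\}$, and scalar Gaussian noise $n_k$. The gains $w_k$ are known to the receiver and lie in an interval $\W=[w_-,w_+]$, where $0<w_-<w_+$. We ask when the bits can be reconstructed without errors although the noise level is positive.

The model arises from the deconvolution of
\begin{equation}\label{cont}
x'(t)=Fx(t)+b_0u(t),\qquad y(t)=cx(t),
\end{equation}
when $u(t)=w_ku_k$ on $[(k-1)\tau,k\tau)$, that is, when a source of known amplitude is switched on and off. Sampling with period $\tau$ gives \eqref{sys} with
\begin{equation}\label{samp}
A=e^{\tau F},\qquad b=\int_0^\tau e^{sF}b_0\,\mathrm{d}s .
\end{equation}

For $p=1$ and a constant gain, the long-time Mean Square Error (MSE) of low-complexity decoders was computed by Fagnani and Fosson \cite{FF} for the integrator, and by Fosson \cite{Fos} for stable systems. In both cases no decoder can make the MSE vanish, since changing a few suitable bits changes the output by a signal of finite energy. The simulations in \cite{Fos} slightly favor more stable systems, and higher dimensions are left there for further study.

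We show that undamped modes can remove the error altogether, provided there are enough of them. They are counted by
\begin{equation}\label{D}
D=\sum_{|\lambda|=1}m_\lambda^2,
\end{equation}
where $m_\lambda$ is the multiplicity of the pole $\lambda$. We set $D=\infty$ if some pole has modulus greater than one. For systems that are nonresonant in the sense of Section \ref{s_prob}, the results are in the following table. ``Floor'' means that the long-time MSE is positive for every decoder and every noise level. ``Zero'' means that the optimal MSE tends to zero at all sufficiently small noise levels.

\begin{center}
\begin{tabular}{llcc}
\hline
 & example & almost every gain & best gain\\
\hline
$D\leq1$ & stable system, integrator & floor & floor\\
$D=2$ & harmonic oscillator & floor & zero\\
$D\geq3$ & double integrator, two oscillators & zero & zero\\
\hline
\end{tabular}
\end{center}

The dividing line for typical gains is that of P\'olya's recurrence theorem, and it has a similar origin. A burst of wrong bits stays hidden for $T$ steps when it leaves the state error in an ellipsoid of volume of order $T^{-D/2}$, and these volumes are summable exactly when $D>2$. In fact, by \cite{Dym,Eri}, the condition $D\geq 3$ characterizes the systems \eqref{cont} whose state is transient when $u$ is white noise. We use this fact only as an interpretation.

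The variation of the gain cannot simply be dropped: with a constant gain, every chain of integrators has a floor. Very little variation is needed, however. For a nonresonant system with $3\leq D<\infty$ and no zeros on the unit circle, fluctuations that are exponentially small in the Signal-To-Noise Ratio suffice.

Section \ref{s_prob} fixes the assumptions, Section \ref{s_alg} describes the decoders, and Section \ref{s_ex} gives examples. The theorems are stated and proved in Section \ref{s_an}. We close with the questions that remain open.

\subsection{Notation}
The letter $C$ denotes positive constants that depend only on the system and on $\W$, and may change at each occurrence. Constants $C_\sigma$ may also depend on the noise level. We write $f\asymp g$ if $C^{-1}g\leq f\leq Cg$. Random quantities other than gains are in capitals, and $U^k=(U_1,\dots,U_k)$. Entropy $H$, differential entropy $h$ and mutual information $I$ are in nats and are computed for fixed gains. The mean $\E$ includes the gains when these are random.

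\section{Problem Statement}\label{s_prob}
Three assumptions are in force throughout.

\emph{Assumption 1:} the noise samples $N_k$ are independent and Gaussian, with mean zero and variance $\sigma^2>0$.

\emph{Assumption 2:} the bits $U_k$ are independent and equiprobable. Bits, noise and gains are mutually independent.

\emph{Assumption 3:} $(A,b,c)$ is controllable and observable, and $cb\neq0$.

Any nonzero system can be brought to satisfy Assumption 3, by shifting the output to remove a pure delay and taking a minimal realization. By \emph{random gains} we mean independent gains, uniform on $\W$. ``Almost every gain sequence'' refers to this law.

Let $V$ be the real invariant subspace associated with the eigenvalues of modulus one. Let $d=\dim V$, let $\Pi$ be the spectral projection onto $V$, and let $\bar b=\Pi b$. A system with $1\leq D<\infty$ is \emph{nonresonant} if, for some $\kappa\geq0$ and all $n\geq1$,
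\begin{equation}\label{NR}
\big|\det(A^{s_1}\bar b,\dots,A^{s_d}\bar b)\big|\geq C^{-1}n^{-\kappa}
\quad\text{for all integers } 0\leq s_1<\dots<s_d\leq n,
\end{equation}
the determinant being taken in $V$. Systems with $D=0$ or $D=\infty$ are nonresonant by convention.

Fix the gains and $\sigma$. Let $p_{k,K}$ be the least error probability of an estimate of $U_k$ based on $Y^K$. The optimal Mean Square Error of a transmission of length $K$ is
\[
\MSE_K=\frac1K\sum_{k=1}^Kp_{k,K}.
\]
There is an \emph{error floor} if $\liminf_{K}\MSE_K>0$. Reconstruction is \emph{exact} if every $U_k$ is almost surely a function of $(Y_1,Y_2,\dots)$.

\section{Binary Input Reconstruction}\label{s_alg}
The value $\MSE_K$ is attained by the BCJR algorithm \cite{BCJR}, which here may need $2^K$ states. Our negative results apply to it, and hence to all decoders. For the positive results a simpler procedure is available. For a word $v$, define its state and its cost by
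\[
x_k(v)=\sum_{t\leq k}v_tw_tA^{k-t}b,\qquad \Gamma_k(v)=\sum_{t\leq k}\big(Y_t-cx_t(v)\big)^2 .
\]
Given $\eta\in(0,1)$, the \emph{Threshold Algorithm} works online as follows.
\begin{enumerate}
\item The list $\mathcal L_0$ contains the empty word.
\item For $k\geq1$, extend each word of $\mathcal L_{k-1}$ by $0$ and by $1$. Keep in $\mathcal L_k$ the extensions whose cost exceeds that of the cheapest one by at most
\[
\Delta_k=4\sigma^2\log(4k^2/\eta).
\]
The current estimate of $U^k$ is a cheapest word of $\mathcal L_k$.
\end{enumerate}

\subsection{Similar algorithms and related results}
With $\Delta_k=0$ one obtains the One State Algorithm of \cite{FF,Fos}, and with a constant threshold the $T$-algorithm of Simmons \cite{Sim}.

We use error events in the manner of Forney \cite{For}, and average a union bound as in the theory of random tree codes \cite{Gal}. Codes whose error probability vanishes with the delay are studied in control under the name of anytime codes \cite{SM,SH}. There the encoder is designed freely. Here it is a given physical system, and each bit carries a single real parameter. Our sum over error events has the renewal form familiar from pinning models \cite{Fis}.

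Dubbini, Piccoli and Bicchi \cite{DPB} study the exact inversion of linear systems with finite input alphabets, with a quantized output in place of noise. Lev, Peled and Peres \cite{LPP} treat the general question of recovering an infinite signal exactly from Gaussian noise. A threshold between dimensions two and three also occurs in synchronization on grids \cite{Abb}, where the dimension is that of the index set. To our knowledge, none of the earlier work identifies the role of \eqref{D} in deconvolution.

\section{Examples}\label{s_ex}
The stable system of \cite{Fos} has $D=0$, and the integrator of \cite{FF} has $D=1$. A chain of $m$ integrators has $D=m^2$. It is nonresonant, since the determinant in \eqref{NR} is a nonzero multiple of a Vandermonde determinant. Thus, with typical gains and small noise, an on-off force acting on a free mass can be recovered exactly from the position, but not from the velocity.

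An undamped oscillator of frequency $\omega$ has $D=2$. Its determinant is proportional to $\sin(\omega\tau(s_2-s_1))$, so \eqref{NR} says that $\omega\tau/\pi$ is neither rational nor a Liouville number. An oscillator together with an integrator has $D=3$, and two oscillators of different frequencies have $D=4$. Stable poles affect neither $D$ nor nonresonance.

\begin{proposition}\label{p_samp}
Let $(F,b_0,c)$ be controllable and observable. For almost every $\tau>0$, the system \eqref{samp} satisfies Assumption 3 and is nonresonant. Its index $D$ is infinite if $F$ has an eigenvalue with positive real part. Otherwise it is the sum of the squared multiplicities of the eigenvalues of $F$ on the imaginary axis.
\end{proposition}
\begin{proof}
Outside a countable set of periods, distinct eigenvalues of $\tau F$ have distinct exponentials, $J=\int_0^\tau e^{sF}\mathrm ds$ is invertible, and $cJb_0\neq0$. This gives Assumption 3 and the value of $D$. Condition \eqref{NR} is trivial for $d=1$, so let $d\geq2$.

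Put $\Psi(r_1,\dots,r_d)=\det(e^{r_1F}\Pi b_0,\dots,e^{r_dF}\Pi b_0)$. The determinant in \eqref{NR} equals $\det(J|_V)f(\tau)$, where $f(\tau)=\Psi(\tau s_1,\dots,\tau s_d)$, and we may take $n=s_d$. The analytic antisymmetric function $\Psi$ is the product of $\prod_{i<j}(r_j-r_i)$ and an analytic function, which by controllability does not vanish at the origin. Evaluating $f$ at a small multiple of $1/n$ gives $\sup_{[0,1]}|f|\geq C^{-1}n^{-d^2}$.

We use Nazarov's form of Tur\'an's lemma \cite{Naz}. If $g$ is a linear combination of at most $r$ functions $e^{i\omega\tau}$ with real $\omega$, and $S\subset[0,R]$ has measure $|S|>0$, then
\[
\sup_{[0,R]}|g|\leq(C_*R/|S|)^{r-1}\sup_S|g|
\]
with an absolute constant $C_*$. Our $f$ is a combination of boundedly many functions $\tau^je^{i\omega\tau}$ with bounded $j$. Replacing these by difference quotients in $\omega$ and passing to the limit, we obtain the inequality for $f$, with $r\geq 2$ depending only on $d$. So for $R\geq1$,
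\[
\big|\{\tau\in[0,R]:|f(\tau)|\leq n^{-\kappa}\}\big|\leq CR\,n^{-(\kappa-d^2)/(r-1)}.
\]
At most $n^{d-1}$ tuples have $s_d=n$. For large $\kappa$, the Borel--Cantelli lemma shows that almost every $\tau$ lies in only finitely many of these sets. Since each $f$ has countably many zeros, \eqref{NR} follows for almost every $\tau$.
\end{proof}

\section{Analysis of the Reconstruction}\label{s_an}
A \emph{pattern} is a word $e\in\{-1,0,1\}^K$, regarded as the difference of two inputs. Its nonzero entries are its \emph{errors}, and they occur at times $t_1<\dots<t_m$. With $t_{m+1}=K+1$, define the \emph{gaps} and the \emph{energies}
\[
g_i=t_{i+1}-t_i,\qquad \eps_i=\sum_{t_i\leq k<t_{i+1}}\big(cx_k(e)\big)^2,\qquad \En(e)=\sum_{i=1}^m\eps_i .
\]
We also set $g_0=\infty$ and $\eps_0=0$. Observe that $\eps_i$ depends only on the gains at $t_1,\dots,t_i$.

For $\xi\in V$ let $\|\xi\|_T^2=\sum_{k=0}^{T-1}|A^k\xi|^2$. The first lemma collects the linear algebra that we need.

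\begin{lemma}\label{l_norm}
Let $D<\infty$ and $T\geq1$.
\begin{enumerate}
\item[(a)] $\|\xi\|_T^2\geq C^{-1}T\,(|\xi|^2+|A^T\xi|^2)$ for $\xi\in V$.
\item[(b)] The ellipsoid $\{\xi\in V:\|\xi\|_T\leq1\}$ has volume $\asymp T^{-D/2}$.
\item[(c)] $\sum_{k=0}^{T-1}(cA^kx)^2\geq C^{-1}\|\Pi x\|_T^2$ for $x\in\R^p$ and $T\geq p$.
\item[(d)] $\En(e)\leq C\big(m+\sum_{k\leq K}|\Pi x_k(e)|^2\big)$ for a pattern with $m$ errors.
\end{enumerate}
\end{lemma}
\begin{proof}
By controllability, each eigenvalue has a single Jordan block. In a suitable complex basis, chosen compatibly with conjugation, the coordinates of $A^k\xi$ in the block of $\lambda$ are $\lambda^kf^{(j)}(k)$, $0\leq j<m_\lambda$, where $f(t)=\sum_j\xi_{\lambda,j}t^j/j!$.

On polynomials of degree less than $m_\lambda$, the quadratic form $T^{-1}\sum_{k<T}|g(k/T)|^2$ is positive definite for $T\geq m_\lambda$ and converges to $\int_0^1|g|^2$. It is therefore comparable to the squared norm of the coefficients, uniformly in such $T$. We apply this to $g(s)=f(Ts)$, note that the derivatives of $f$ give smaller terms, and adjust the constants for $T<m_\lambda$. This yields
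\begin{equation}\label{norm}
\|\xi\|_T^2\asymp\sum_{|\lambda|=1}\ \sum_{j<m_\lambda}T^{2j+1}|\xi_{\lambda,j}|^2 .
\end{equation}
Now (a) follows, and so does (b), because $\sum_{j<m}(2j+1)=m^2$.

By observability, the energy of $p$ consecutive free outputs is at least $C^{-1}$ times the squared norm of the state from which they start. Hence the sum in (c) is at least $C^{-1}\|\Pi x\|^2_{T-p+1}$, and \eqref{norm} gives (c). Finally, $c(x_k(e)-\Pi x_k(e))$ is the convolution of $(e_tw_t)$ with a summable sequence, which gives (d).
\end{proof}

Lower bounds on the error will come from patterns of low energy.

\begin{lemma}\label{l_two}
Fix the gains. If a pattern of length $K$ has $m$ errors, the first of them at time $k$, then both $p_{k,K}$ and $H(U_k\mid U^{k-1},Y^K)$ are at least
\[
2^{-m}\erfc\sqrt{\En(e)/(8\sigma^2)}\ \geq\ \exp\big(-C(m+\En(e)/\sigma^2)\big).
\]
\end{lemma}
\begin{proof}
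Reveal the bits outside the support of $e$, which include $U^{k-1}$. Two assignments of the remaining bits differ by $e$, and each has probability $2^{-m}$. They disagree at time $k$, and their noiseless outputs are at distance $\sqrt{\En(e)}$. The optimal test between them gives the bound on the error probability. The conditional entropy of a bit is at least its least error probability.
\end{proof}

\begin{lemma}\label{l_burst}
Let $1\leq D<\infty$. There are $r>0$ and a pattern $e^*$ of some length $\ell$, with $e^*_1\neq0$, such that for random gains the vector $\Xi=\Pi x_\ell(e^*)$ has density at least $C^{-1}$ on $\{\xi\in V:|\xi|\leq r\}$.
\end{lemma}
\begin{proof}
Let $\bar w$ be the midpoint of $\W$ and $z=\bar w(\bar b+A\bar b+\dots+A^{d-1}\bar b)$. For $n\geq2$, the $2^n$ subset sums of $z,A^dz,\dots,A^{(n-1)d}z$ lie in a ball of radius $n^C$. Two of them are therefore within $n^C2^{-n/d}$ of each other. Their difference is the value of $\Xi$, at the constant gain $\bar w$, for a pattern of length $nd$ that has $d$ consecutive errors.

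These $d$ errors act along vectors $A^{jd}\bar b,\dots,A^{jd+d-1}\bar b$ with $j<n$. By controllability they form a basis of $V$, and the inverse of the basis matrix has norm at most $n^C$. For large $n$ we can thus make $\Xi=0$ by moving the corresponding gains within the interior of $\W$. So $\Xi$ is a surjective linear function of the gains that vanishes at an interior point of their cube, which gives the density bound. Finally, delete the leading zeros of the pattern.
\end{proof}

We treat in turn the transient case $D\geq3$, the recurrent case $D\leq2$, and the design of gains when $D=2$.

\subsection{Transient case}
\begin{theorem}\label{t_trans}
Let the system be nonresonant with $D\geq3$, and let the gains be random. There is $\sigma_0>0$ such that the following holds for $\sigma\leq\sigma_0$.
\begin{enumerate}
\item[(a)] For almost every gain sequence, reconstruction is exact and $\MSE_K\to0$.
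\item[(b)] Let $1\leq k\leq K$ and $T=K-k+1$. If $D<\infty$, then
\[
C_\sigma^{-1}T^{-D/2}\leq\E\,p_{k,K}\leq T^{-D/2}.
\]
If $D=\infty$, then $\E\,p_{k,K}\leq e^{-T/C}$.
\item[(c)] The event $\Omega$ that the Threshold Algorithm never discards the true word has probability at least $1-\eta$, and
\[
\E\big[\,|\mathcal L_k|\,1_\Omega\big]\leq2\,(4k^2/\eta)^{C\sigma^2}.
\]
The probability that $\Omega$ occurs and its estimate of $U_k$ at time $K$ is wrong obeys the upper bounds in (b).
\end{enumerate}
\end{theorem}

In particular, on $\Omega$ the expected number of words processed up to time $K$ is $O(K^{1+C\sigma^2})$ for fixed $\eta$.

\subsubsection{A renewal bound}
Call a sequence $\phi(1),\phi(2),\dots$ \emph{admissible} if it is positive and summable, and $\phi*\phi\leq C\phi$. Examples are
\[
g^{-D/2}\ \ (3\leq D<\infty),\qquad e^{-\alpha g}g^{-2}\ \ (\alpha>0),\qquad \frac1{g\log^2(3g)} ,
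\]
as one sees by noting that one of two numbers with sum $T$ is at least $T/2$.

\begin{lemma}\label{l_ren}
For every admissible $\phi$ there is $\gamma>0$ with the following property. Let the gains have any joint law, and suppose that for some $\beta>0$
\begin{equation}\label{prod}
\E\,e^{-\beta\En(e)}\leq\prod_{i=1}^m\gamma\phi(g_i)\qquad\text{for all patterns of all lengths.}
\end{equation}
Then, for $\sigma^2\leq1/(8\beta)$, we have $\E\,p_{k,K}\leq\phi(K-k+1)$. Moreover (a) and (c) of Theorem \ref{t_trans} hold for this law, with this error bound and with the exponent $8\beta\sigma^2$ in (c).
\end{lemma}
\begin{proof}
A pattern of given length is determined by its signs and gaps. So, for small $\gamma$,
\[
\sum_e\E\,e^{-\beta\En(e)}\leq\sum_{m\geq0}\Big(2\gamma\sum_g\phi(g)\Big)^m\leq2 .
\]
If $e_k\neq0$, the gaps from time $k$ onwards add up to $T=K-k+1$, and the sum over the earlier errors gives a factor of at most $2$. Since $\phi^{*m}\leq C^{m-1}\phi$, for small $\gamma$
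\[
\sum_{e:\,e_k\neq0}\E\,e^{-\beta\En(e)}\leq2\sum_{m\geq1}(2\gamma)^m\phi^{*m}(T)\leq\phi(T).
\]

Given the bits and the gains, let $v\in\{0,1\}^K$ and $e=v-U^K$. The difference $\Gamma_K(v)-\Gamma_K(U)$ is Gaussian with mean $\En(e)$ and variance $4\sigma^2\En(e)$. For $2\beta\leq s\leq1/(4\sigma^2)$, the conditional mean of $e^{-s(\Gamma_K(v)-\Gamma_K(U))}$ is therefore at most $e^{-\beta\En(e)}$. It follows that
\begin{equation}\label{part}
\E\sum_{v}e^{-s(\Gamma_K(v)-\Gamma_K(U))}\leq2 .
\end{equation}
It also follows that, with probability at least $1-\phi(T)$, every $v$ with $\Gamma_K(v)\leq\Gamma_K(U)$ has $v_k=U_k$.

Applied to a word of least cost, the last fact gives $\E\,p_{k,K}\leq\phi(T)$. By the Borel--Cantelli lemma, the $k$-th bit of that word is almost surely correct for all large $K$, so reconstruction is exact. Moreover $\E\,\MSE_K\leq C/K$, so $\MSE_{j^2}\to0$ almost surely. As $p_{k,K}$ is nonincreasing in $K$, we have $\MSE_K\leq\MSE_{j^2}+2/j$ for $j^2\leq K<(j+1)^2$. This proves (a).

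By \eqref{part} with $s=1/(4\sigma^2)$, the probability that some word undercuts the true one by more than $\Delta_k$ at time $k$ is at most $\eta/(2k^2)$. Hence $\Omega$ has probability at least $1-\eta$. On $\Omega$ the estimate costs at most $\Gamma_k(U)$, so the error bound applies to it. Also on $\Omega$, all words of $\mathcal L_k$ cost at most $\Gamma_k(U)+\Delta_k$. By \eqref{part} with $s=2\beta$, the expected number of such words is at most $2e^{2\beta\Delta_k}$.
\end{proof}

\subsubsection{Separation of long gaps}
To obtain a factor $g^{-D/2}$ from a gap we must integrate over $d$ gains, whereas each error supplies only one. The next lemma resolves this shortage: two long gaps separated by at most $d$ errors force a large energy, whatever the gains are.

\begin{lemma}\label{l_gaps}
Let the system be nonresonant with $1\leq D<\infty$. For all gains in $\W$, all patterns, and all $0\leq i<j\leq m$ with $j-i\leq d$,
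\[
\log\min(g_i,g_j)\leq C(1+\eps_i+\dots+\eps_j).
\]
\end{lemma}
\begin{proof}
Write $\xi_l=\Pi x_{t_l}(e)$ and $n=t_j-t_{i+1}+1$. Let $\xi'=A^{g_i}\xi_i$ if $i\geq1$, and $\xi'=0$ if $i=0$. Then
\[
\xi_j-A^{n-1}\xi'=\sum_{l=i+1}^je_{t_l}w_{t_l}A^{t_j-t_l}\bar b .
\]
Complete the exponents on the right to $d$ distinct exponents in $[0,n+d]$. The powers of $A$ grow at most polynomially, so by \eqref{NR} the resulting matrix has least singular value at least $C^{-1}n^{-C}$. Since the gains are at least $w_->0$, we get $|\xi_j|+|\xi'|\geq C^{-1}n^{-C}$.

If both gaps are at least $p$, Lemma \ref{l_norm}(a) and (c) now give $\eps_i+\eps_j\geq C^{-1}n^{-C}\min(g_i,g_j)$. In all cases, therefore,
\begin{equation}\label{step}
\log\min(g_i,g_j)\leq C(1+\log n)+\eps_i+\eps_j .
\end{equation}

We conclude by induction on $j-i$. If $j-i=1$, then $n=1$. Otherwise let $g_l$ be the largest gap with $i<l<j$, so that $n\leq dg_l$. If $g_l\geq\min(g_i,g_j)$, then $\min(g_i,g_j)\leq\min(g_i,g_l)$, and the induction hypothesis applies. If not, then $g_l=\min(g_i,g_l)$, and the induction hypothesis bounds $\log n$ in \eqref{step}.
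\end{proof}

\begin{lemma}\label{l_int}
Under the same hypotheses, for all $\beta\geq C$ and all patterns,
\[
\int_{\W^m}e^{-\beta\En(e)}\,\mathrm dw_{t_1}\cdots\mathrm dw_{t_m}\leq\prod_{i=1}^mC\beta^{-1/2}g_i^{-D/2}.
\]
\end{lemma}
\begin{proof}
Call $i\geq1$ \emph{dominant} if $g_i\geq p$ and $g_i>g_l$ for all $l\in\{0,\dots,m\}$ with $0<|l-i|\leq d$. Call the other indices $i\geq1$ \emph{minor}. By Lemma \ref{l_gaps}, a minor index satisfies $\log g_i\leq C(1+\sum_{|l-i|\leq d}\eps_l)$. Summing, $\sum_{i\text{ minor}}\log g_i\leq C(m+\En(e))$. So for large $\beta$,
\begin{equation}\label{half}
e^{-\beta\En(e)/2}\leq C^m\prod_{i\text{ minor}}g_i^{-\kappa-D/2}\qquad\text{on }\W^m .
\end{equation}

It remains to integrate the other factor $e^{-\beta\En(e)/2}$. Dominant indices differ by more than $d$, and they exceed $d$ because $g_0=\infty$. So the groups $\{i-d+1,\dots,i\}$, with $i$ dominant, are disjoint. We retain the factor $e^{-\beta\eps_i/2}$ when $i$ is dominant or belongs to no group, bound the other factors by one, and integrate from the last gain to the first.

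If $i$ belongs to no group, $\eps_i$ is a nonnegative quadratic function of $w_{t_i}$ with leading coefficient at least $(cb)^2$. Integration in $w_{t_i}$ gives at most $C\beta^{-1/2}$.

If $i$ is dominant, then $\eps_i\geq C^{-1}\|\xi_i\|^2_{g_i}$ by Lemma \ref{l_norm}(c), where $\xi_i=\Pi x_{t_i}(e)$. For fixed earlier gains, $\xi_i$ is an affine function of the $d$ gains of the group. By \eqref{NR}, its Jacobian is at least $C^{-1}n^{-\kappa}$, where
\[
n=1+\sum_{i-d<l<i}g_l\leq d\prod_{i-d<l<i}g_l .
\]
By Lemma \ref{l_norm}(b), integration over the group gives at most $C\beta^{-d/2}g_i^{-D/2}n^\kappa$. The indices $l$ in the last product are minor. Hence the whole integral of $e^{-\beta\En(e)/2}$ is at most
\[
(C\beta^{-1/2})^m\prod_{i\text{ dominant}}g_i^{-D/2}\prod_{i\text{ minor}}g_i^{\kappa}.
\]
Multiplying by \eqref{half} completes the proof.
\end{proof}

\subsubsection{Proof of Theorem \ref{t_trans}}
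If $3\leq D<\infty$, Lemma \ref{l_int} gives \eqref{prod} for large $\beta$, with $\phi(g)=g^{-D/2}$.

If $D=\infty$, let $\lambda$ be a pole with $|\lambda|>1$. The energy $\eps_i$ is a nonnegative quadratic function of $w_{t_i}$ with leading coefficient $\sum_{k<g_i}(cA^kb)^2$. This coefficient is at least $(cb)^2$. For $g_i\geq p$ it is also at least $C^{-1}|A^{g_i-p}b|^2\geq C^{-1}|\lambda|^{2g_i}$, by observability and controllability. Integrating from the last gain to the first gives
\[
\E\,e^{-\beta\En(e)}\leq\prod_iC\beta^{-1/2}|\lambda|^{-g_i}.
\]
So \eqref{prod} holds for large $\beta$, with $\phi(g)=|\lambda|^{-g/2}g^{-2}$.

In both cases Lemma \ref{l_ren} proves everything except the lower bound in (b). For that bound, start the pattern of Lemma \ref{l_burst} at time $k$, and truncate it or pad it with zeros so that it ends at time $K$. Since $\|\xi\|_T\geq|\xi|$, Lemma \ref{l_norm}(b) shows that $\|\Xi\|_T\leq r$ with probability at least $C^{-1}T^{-D/2}$. In that event the energy is at most $C$ by Lemma \ref{l_norm}(d), and Lemma \ref{l_two} applies. \qed

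\subsection{Recurrent case}
The next theorem does not assume nonresonance.

\begin{theorem}\label{t_rec}
For every $\sigma>0$ there is an error floor in each of the following cases:
\begin{enumerate}
\item[(a)] $D\leq1$, for every gain sequence in $\W$;
\item[(b)] $D=2$, for almost every gain sequence;
\item[(c)] the gain is constant, and either $D=2$, or $D<\infty$ and all poles on the unit circle are roots of unity.
\end{enumerate}
\end{theorem}

The usual minimum distance argument does not give this result. If $D\geq1$, then for almost every gain sequence any two distinct inputs that differ in finitely many bits have outputs at infinite distance.

\subsubsection{A criterion on finite blocks}
Let
\begin{equation}\label{chain}
H_{s,n}=H(U^{s+n}\mid U^s,Y^{s+n})=\sum_{k=s+1}^{s+n}H(U_k\mid U^{k-1},Y^{s+n}).
\end{equation}
This is the uncertainty left about a block of $n$ bits when the state at its start is known. It depends only on the gains in the block. We show that the future can remove, on average, only $O(\log n)$ of it. Finite-size criteria play a comparable role in long-range percolation \cite{AN}.

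\begin{lemma}\label{l_block}
Let $D<\infty$. There is $C_0$, independent of $\sigma$, such that for all gains, all $n\geq2$ and all $L\geq1$,
\[
H_{0,Ln}\geq\sum_{l=0}^{L-1}\big(H_{ln,n}-\theta_n\big),\qquad \theta_n=C_0\log n+\frac1{2\sigma^2}.
\]
Consequently there is an error floor if $\liminf_LL^{-1}\sum_{l<L}H_{ln,n}>\theta_n$ for some $n\geq 2$.
\end{lemma}
\begin{proof}
The powers of $A$ grow at most polynomially. Choose $\delta=n^{-C}$ so that a state with coordinates of modulus at most $\delta$ produces a free output of energy at most one in $n$ steps. Put $\widehat X_0=0$ and $\widehat X_l=A^n\widehat X_{l-1}+Q_l$, where $Q_l$ is obtained by rounding $X_{ln}-A^n\widehat X_{l-1}$ to $\delta\mathbb Z^p$. The coordinates of $X_{ln}-\widehat X_l$ then have modulus at most $\delta$. Hence $|Q_l|\leq n^C$ and $H(Q_l)\leq C_0\log n$.

From the outputs in the block $(ln,(l+1)n]$, subtract the free response of $\widehat X_l$. The result is $Z_l+R_l$. Here $Z_l$ is the noisy output of the system restarted from rest at time $ln$, and $R_l$ is the free response of $X_{ln}-\widehat X_l$. The vector $R_l$ is independent of the bits and the noise of this block, and $|R_l|\leq1$. If $N$ is the noise in the block, data processing gives
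\[
h(Z_l+R_l)-h(Z_l)=I(R_l;Z_l+R_l)\leq I(R_l;N+R_l)\leq\frac1{2\sigma^2}.
\]
With $Q=(Q_1,\dots,Q_L)$ we obtain
\[
h(Y^{Ln})\leq H(Q)+h(Y^{Ln}\mid Q)\leq\sum_{l<L}\big(h(Z_l)+\theta_n\big).
\]
The first claim follows, since $H_{ln,n}=n\log2+h(N)-h(Z_l)$ and $H_{0,Ln}=Ln\log2+Lh(N)-h(Y^{Ln})$.

For $(L-1)n<K\leq Ln$ we have $H_{0,K}\geq H_{0,Ln}-n\log2$. The stated condition thus gives $\liminf_KH_{0,K}/K>0$. By Fano's inequality and concavity, $H_{0,K}/K$ is at most the binary entropy of $\MSE_K$, so there is a floor.
\end{proof}

\subsubsection{Proof of Theorem \ref{t_rec}}
\emph{(a)} If $D=0$, a single error has bounded energy, and Lemma \ref{l_two} suffices. Let $D=1$, with the pole $\lambda=\pm1$, and put
\begin{equation}\label{zeta}
\zeta_k(e)=\sum_{t\leq k}e_tw_t\lambda^{-t},\qquad\text{so that}\quad|\Pi x_k(e)|\asymp|\zeta_k(e)|.
\end{equation}
The value of $\zeta_k$ after the last error is the \emph{residue} of $e$. We shall cancel residues in pairs. Each round multiplies the energy by about $2.4$, but triples the logarithm of the time for which the residue stays hidden.

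Let $n_0=1$ and $n_j=120^{\,3^j+j+1}$ for $j\geq1$. Let $\delta_0=w_+$, $B_0=w_+^2$, and
\begin{equation}\label{rec}
\delta_{j+1}=\frac{20\cdot12^j}{n_{j+1}}\,\delta_j,\qquad B_{j+1}=2.4\,(B_j+n_{j+1}\delta_j^2).
\end{equation}
For $j\geq1$ we have $n_j^3/n_{j+1}=120^{2j+1}\geq(20\cdot12^{j-1})^2$. So $n_{j+1}\delta_j^2$ is nonincreasing, and $B_j\leq C\,2.4^j$.

We claim that every interval of $n_j$ consecutive times contains $n_j/12^j$ patterns with disjoint supports, each of which has
\[
2^j\text{ errors},\qquad|\text{residue}|\leq\delta_j,\qquad\sum_k|\zeta_k|^2\leq B_j\ \text{ over the interval}.
\]
For $j=0$ take a single error. Assume the claim for $j$. An interval of length $n_{j+1}$ then contains $M=n_{j+1}/12^j$ such patterns. Over this longer interval, each of them has $\sum_k|\zeta_k|^2\leq B'=B_j+n_{j+1}\delta_j^2$.

Split $[-\delta_j,\delta_j]$ into $M/10$ cells of length $\delta_{j+1}$. Leaving out at most five patterns per cell, we form at least $M/12$ disjoint sextuples, each with all its residues in one cell. Six vectors $f_1,\dots,f_6$ of squared norm at most $B'$ satisfy
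\[
\sum_{a<a'}|f_a-f_{a'}|^2=6\sum_a|f_a|^2-\Big|\sum_af_a\Big|^2\leq36B' .
\]
So one of their fifteen differences has squared norm at most $2.4B'$. (This is Plotkin's averaging argument \cite{Plo}.) Apply this to the six sequences $(\zeta_k)$ of each sextuple. As the supports are disjoint, the selected differences are patterns with $2^{j+1}$ errors. This proves the claim for $j+1$.

Now let $n=n_{j+1}$. Every block of length $n$ contains $n/12^j$ patterns with $2^j$ errors and distinct starting times. By Lemma \ref{l_norm}(d), their energy up to the end of the block is at most $C\,2.4^j$. Lemma \ref{l_two} and \eqref{chain} give, for all $s$,
\[
H_{s,n}\geq n\,12^{-j}\exp(-C_\sigma2.4^j).
\]
Since $\log n\geq3^j$, the right side exceeds $\sqrt n>\theta_n$ for large $j$, and Lemma \ref{l_block} applies.

\medskip
\emph{(b)} Here $d=2$ and both poles are simple, so we may choose coordinates in which $A$ is an isometry of $V$. Let $\Xi_j$ be the vector of Lemma \ref{l_burst} for the copy of $e^*$ placed on $(j\ell,(j+1)\ell]$. These vectors are independent.

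For large $t$, let $\mathcal J$ be the set of integers $1\leq j\leq t/\ell-1$ such that $j|\Xi_0|^2\leq r^2/4$. Since $V$ is a plane,
\[
\E\,|\mathcal J|\geq C^{-1}\sum_{1\leq j\leq t/\ell-1}\frac1j\geq C^{-1}\log t .
\]
Given $\Xi_0$, the events $|A^{j\ell}\Xi_0+\Xi_j|\leq t^{-1/2}$, $j\in\mathcal J$, are independent, and each has probability at least $1/(Ct)$. As $|\mathcal J|\leq t$, the conditional probability of their union is at least $|\mathcal J|/(Ct)$. So one of them occurs with probability at least $\log t/(Ct)$.

In that event, take the pattern of length $t$ formed by the copies number $0$ and $j$. Its vector $\Pi x_k$ is bounded during the two copies. It has norm $|\Xi_0|$ for fewer than $j\ell$ steps between them, and norm at most $t^{-1/2}$ afterwards. The energy is thus at most $C$, and Lemma \ref{l_two} gives
\[
\E\,H(U_1\mid Y^t)\geq\frac{\log t}{C_\sigma t}.
\]
By \eqref{chain} and the stationarity of the gains, for large $n$,
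\[
\E\,H_{0,n}=\sum_{t=1}^n\E\,H(U_1\mid Y^t)\geq C_\sigma^{-1}\log^2n>\theta_n .
\]
The variables $H_{ln,n}$, $l\geq0$, are independent and identically distributed. The law of large numbers and Lemma \ref{l_block} prove (b).

\medskip
\emph{(c)} Suppose first that $\lambda^a=1$ for all poles $\lambda$ on the circle, where $a\geq1$. The Prouhet polynomial
\begin{equation}\label{prouhet}
\prod_{i=0}^{d-1}\big(1-z^{a2^i}\big)
\end{equation}
has coefficients in $\{-1,0,1\}$ and is divisible by $(1-z^a)^d$. Since $(\mathrm{Id}-A^{-a})^d=0$ on $V$, these coefficients form a pattern after which $\Pi x_k=0$. Its energy is bounded, and Lemma \ref{l_two} applies at every starting time.

There remains the case of two simple nonreal poles $\lambda,\bar\lambda$. We use \eqref{zeta}, now with complex values, and repeat the construction in (a) with a single pattern at each level. A pattern of level $j$ has at least $n_{j+1}/2$ translates in an interval of length $n_{j+1}$. The support of each translate meets at most $4^j$ of them, so at least $n_{j+1}/(2\cdot4^j)$ translates have pairwise disjoint supports.

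Their residues lie on one circle, of radius at most $\delta_j$. If we cut it into $n_{j+1}/(12\cdot4^j)$ equal arcs, some arc contains six residues. This gives a pattern of level $j+1$, and \eqref{rec} holds with $24\pi\cdot4^j$ in place of $20\cdot12^j$. Since $120^{2j+1}\geq(24\pi\cdot4^{j-1})^2$, we again have $n_{j+1}\delta_j^2\leq C$ and $B_j\leq C\,2.4^j$. Using all the translates, we get $H_{s,n}\geq\frac n2\exp(-C_\sigma2.4^j)$ for $n=n_{j+1}$, and we conclude as in (a). \qed

\medskip
This proof also shows why Theorem \ref{t_trans} needs an arithmetic hypothesis. If the poles are the three cube roots of unity, each simple, then $D=3$. But $A^3$ is the identity, so the construction in (a) can be carried out on the times divisible by three, and every gain sequence has a floor.

\subsection{Critical case}
The floor in Theorem \ref{t_rec}(b) is produced by rare coincidences among the gains. We now avoid all of them at once, in the spirit of expurgated codes \cite{Gal}.

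\begin{theorem}\label{t_crit}
Let the system be nonresonant with $D=2$. There are a gain sequence in $\W$ and $\sigma_0>0$ such that, for all $\sigma\leq\sigma_0$, reconstruction is exact and $\MSE_K\to0$.
\end{theorem}

Together with Theorems \ref{t_trans} and \ref{t_rec}(a), this shows that a nonresonant system admits gains with vanishing MSE at some positive noise level if and only if $D\geq2$.

\subsubsection{Proof of Theorem \ref{t_crit}}
The pair of poles $1,-1$ violates \eqref{NR}, so the poles on the circle are a nonreal pair $\lambda,\bar\lambda$. We construct gains such that every pattern with $m\geq 1$ errors and span $n=t_m-t_1+1$ satisfies
\begin{equation}\label{sep}
\Big|\sum_te_tw_t\lambda^{-t}\Big|\geq(2n)^{-Rm}.
\end{equation}
Suppose that $w_1,\dots,w_{k-1}$ have been chosen. For given $m$ and $n$, at most $(2n)^m$ patterns of length $k$ have their last error at time $k$. Each excludes an interval of values of $w_k$ of length at most $2(2n)^{-Rm}$. Fix $R$ so large that
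\[
2\sum_{m,n\geq1}(2n)^{-(R-1)m}\leq|\W|/2,
\]
and draw $w_k$ uniformly from the values that are not excluded. Under the resulting law \eqref{sep} always holds, and any $m$ gains have joint density at most $(2/|\W|)^m$.

We claim that \eqref{sep} implies, for every pattern,
\begin{equation}\label{loglog}
\sum_{i=1}^m\log\log(3g_i)\leq C\,(m+\En(e)).
\end{equation}
Let $0\leq i<j\leq m$, and let $G$ be the largest gap $g_l$ with $i<l<j$, or $G=1$ if there is none. The errors $i+1,\dots,j$ have span at most $(j-i)G$. With the notation \eqref{zeta} and $\zeta_{t_0}=0$, condition \eqref{sep} gives
\[
|\zeta_{t_j}-\zeta_{t_i}|\geq\big(2(j-i)G\big)^{-R(j-i)} .
\]
By Lemma \ref{l_norm}, $\eps_l\geq C^{-1}g_l|\zeta_{t_l}|^2$ whenever $l\geq1$ and $g_l\geq p$. Hence, for a constant $C_1$,
\begin{equation}\label{pair}
\log\big(3\min(g_i,g_j)\big)\leq C_1(j-i)^2\log(3G)+\eps_i+\eps_j .
\end{equation}

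Let $L_0=2$ and $L_{s+1}=(C_1+1)16^sL_s$. Let $\mathcal G_s=\{i\geq1:\log(3g_i)>L_s\}$ and $M_s=|\mathcal G_s|$. For $j\in\mathcal G_{s+1}$, let $i$ be the preceding element of $\mathcal G_{s+1}\cup\{0\}$. By \eqref{pair}, at least one of the following holds:
\begin{itemize}
\item some index strictly between $i$ and $j$ lies in $\mathcal G_s\setminus\mathcal G_{s+1}$;
\item $j-i>4^s$;
\item $\eps_i+\eps_j>4^s$.
\end{itemize}
Counting the three cases gives
\[
M_{s+1}\leq(M_s-M_{s+1})+4^{-s}m+2\cdot4^{-s}\En(e).
\]
Thus $2^{s+1}M_{s+1}\leq2^sM_s+2^{-s}(m+2\En(e))$. Since $M_0\leq m$, we get $M_s\leq2^{2-s}(m+\En(e))$. The left side of \eqref{loglog} is at most $m\log L_0+\sum_{s\geq 0}M_s\log L_{s+1}$, and $\log L_{s+1}\leq C(s+1)^2$. This proves the claim.

For large $\beta$, \eqref{loglog} gives $e^{-\beta\En(e)/2}\leq C^m\prod_i\log^{-2}(3g_i)$. Applying Lemma \ref{l_int} and the density bound to the other half of the exponent, we obtain
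\[
\E\,e^{-\beta\En(e)}\leq\prod_{i=1}^m\frac{C\beta^{-1/2}}{g_i\log^2(3g_i)} .
\]
By Lemma \ref{l_ren}, almost every sequence drawn in this way has the required properties at some $\sigma_0>0$. They persist for $\sigma<\sigma_0$, since the receiver can add noise. \qed

\subsection{The noise threshold}
We can now state the criterion for typical gains, and estimate how much the gain has to vary.

\begin{theorem}\label{t_main}
For every system and every $\W$ there is $\sigma_c\in[0,\infty]$ with the following properties.
\begin{enumerate}
\item[(a)] If $\sigma<\sigma_c$, reconstruction is exact for almost every gain sequence. If $\sigma>\sigma_c$, then for almost every gain sequence it is not exact and there is an error floor.
\item[(b)] For a nonresonant system, $\sigma_c>0$ if and only if $D\geq3$.
\item[(c)] If $D<\infty$, then $\sigma_c<\infty$. If moreover $\sigma_c>0$, reconstruction is exact at $\sigma=\sigma_c$ for almost every gain sequence.
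\item[(d)] Let the system be nonresonant, with $3\leq D<\infty$ and with no zero of the transfer function on the unit circle. Let $\W=[1-\rho,1+\rho]$ with $\rho$ small. Then
\[
\sigma_c^2\geq\frac{1}{C\log(1/\rho)},
\]
with $C$ independent of $\rho$. If in addition $1$ is the only pole on the unit circle, then also $\sigma_c^2\leq C/\log(1/\rho)$.
\end{enumerate}
\end{theorem}

By Proposition \ref{p_samp}, part (b) applies to every controllable and observable system \eqref{cont} for almost every sampling period.

\subsubsection{Proof of Theorem \ref{t_main}}
Let $a(w)=H(U_1\mid Y_1,Y_2,\dots)$ and $\bar a(\sigma)=\E\,a(w)$ for random gains. Since the receiver can add noise, $\bar a$ is nondecreasing. Define $\sigma_c=\sup\{\sigma>0:\bar a(\sigma)=0\}$, with $\sup\emptyset=0$. If $S$ denotes the shift of the gain sequence, then
\[
H(U_k\mid U^{k-1},Y_1,Y_2,\dots)=a(S^{k-1}w).
\]
If $\bar a=0$, all these entropies vanish almost surely, and the bits are determined one after another. If $\bar a>0$, then by the ergodic theorem their averages tend almost surely to $\bar a$. So reconstruction is not exact, and $\liminf_KH_{0,K}/K\geq\bar a$ by \eqref{chain}. Fano's inequality then gives a floor. This proves (a), and (b) follows from Theorems \ref{t_trans} and \ref{t_rec}.

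For (c), note that $\E\,H_{0,K}/K=K^{-1}\sum_{t\leq K}\E\,H(U_1\mid Y^t)\to\bar a$. Take the mean in Lemma \ref{l_block}, divide by $L$ and let $L\to\infty$. Since $\theta_n/n\to0$, we find that
\[
\bar a(\sigma)=0\quad\Longleftrightarrow\quad\E\,H_{0,n}\leq C_0\log n+\frac1{2\sigma^2}\ \text{ for all }n\geq2 .
\]
For fixed $n$, the quantity $\E\,H_{0,n}$ is continuous in $\sigma$ and tends to $n\log2$ as $\sigma\to\infty$. So the condition defines a bounded and relatively closed subset of $(0,\infty)$, which proves (c).

For (d), we take all constants from the fixed interval $[1/2,3/2]\supset\W$. Write $\sum_{k\geq0}cA^kb\,z^k=P(z)/Q(z)$, with coprime polynomials of degree at most $p$. For a pattern with $m\geq1$ errors, the output $cx_k(e)$ filtered by $Q$ equals the sequence $(e_tw_t)$ filtered by $P$, up to time $K$. Since $P$ has no zero on the unit circle, Parseval's identity shows that the latter has total energy at least $m/C$. At most $p$ of its entries lie beyond $K$, and they are bounded. Thus $m\leq C(1+\En(e))$. The first error alone gives $\En(e)\geq(cb)^2/4$, so $m\leq C\En(e)$. Therefore
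\[
\E\,e^{-\beta\En(e)}\leq(2\rho)^{-m}e^{-\beta m/C}\int_{[1/2,3/2]^m}e^{-\beta\En(e)/2}\,\mathrm dw_{t_1}\cdots\mathrm dw_{t_m}.
\]
By Lemma \ref{l_int}, \eqref{prod} holds with $\phi(g)=g^{-D/2}$ and $\beta=C\log(1/\rho)$. Lemma \ref{l_ren} gives the lower bound on $\sigma_c$.

Finally, suppose that $1$ is the only pole on the circle, and let $n=\lceil\rho^{-1/d}\rceil$. The pattern \eqref{prouhet} with $a=1$ leaves $|\Pi x_k|\leq C\rho$ at its last error. By \eqref{norm} and Lemma \ref{l_norm}(d), its energy over $n$ steps is at most $C(1+\rho^2n^{2d})\leq C$. Lemma \ref{l_two} then gives $H_{s,n}\geq\frac n2e^{-C_2/\sigma^2}$ for $\sigma\leq1$ and small $\rho$, with a constant $C_2$. At $\sigma^2=2C_2/\log n$ this bound equals $\sqrt n/2$, which exceeds $\theta_n$ for small $\rho$. By Lemma \ref{l_block} there is a floor at this noise level, and by the equivalence above $\bar a(\sigma)>0$. So $\sigma_c^2\leq2C_2/\log n$. \qed

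\section{Conclusion}
For nonresonant systems with a known varying gain, the single number $D$ decides whether noise must cause a positive error rate. Typical gains remove the floor at small noise exactly when $D\geq3$, and designed gains do so exactly when $D\geq2$. Exponential instability is therefore not needed for exact reconstruction: a double integrator or two generic undamped oscillators are enough.

Two questions remain open. We have not computed $\sigma_c$ explicitly, and we have proved the rate $T^{-D/2}$ only for small noise. Moreover, for a strictly constant gain our results are only negative. They do not decide whether a system with $3\leq D<\infty$ and generic frequencies can reach zero error with no variation of the gain at all.

\end{document}
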